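\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Invariance for Discrete-Time\\ Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete time Noether theorem requires invariance only to first order
in the parameter. We ask whether the error term is ever needed, once a
transformation may read a bounded number of past and future steps. For
smooth problems with unconstrained controls, under two rank conditions,
every smooth integral of the normal Hamiltonian system comes from a
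transformation which leaves the problem exactly invariant, up to a gauge
term, for small values of the parameter. If the Hamiltonian system also
defines global diffeomorphisms, every quasi-invariance can be made exact
without changing its generator. We then study when the transformation can
be independent of time, for regular autonomous first-order problems of the
calculus of variations and their autonomous integrals. It always can if
there is no equilibrium. Necessary and sufficient conditions are obtained
for analytic integrals in dimension one and for quadratic integrals of
linear oscillators.
\end{abstract}

\noindent\textbf{Keywords:} discrete time optimal control, discrete
calculus of variations, quasi-invariance, exact invariance, difference
gauge terms, energy integrals, Noether's theorem.

\section{Introduction}

Noether's theorem turns symmetries into integrals of motion, and its proof
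uses only the first derivative of the symmetry with respect to the
parameter. This leaves room for two notions. A family of transformations
may preserve a problem exactly, up to a gauge term, or it may preserve it
only to first order. The second notion is the quasi-invariance of Torres
\cite{TorresDiscrete,TorresQuasi}. Following the work on the discrete
calculus of variations (cf.\ e.g.\ \cite{Logan,Maeda}), he proved in
\cite{TorresDiscrete} a Noether theorem for discrete time optimal control
in which the transformations may depend on the control, need not form a
group, and satisfy the invariance conditions up to an error $\delta$ of
higher order. He also pointed out that energy integrals escape that
theorem. They can be recovered by making the time mesh a variable
\cite{Lee}, which changes the problem. On a fixed mesh, when they exist,
they can be recovered from generators which involve several neighbouring
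steps. Indeed, Grant and Hydon \cite{GrantHydon} proved that, for
Euler--Lagrange difference equations in Kovalevskaya form, every
conservation law comes from such a generator. This is a statement about
quasi-invariance: the flow of the generator involves, in general,
infinitely many steps. Levi, Thomova and Winternitz \cite{LTW} showed that
generators depending on several points of a scalar difference scheme do
not integrate to a group acting on their stencil, and the weaker notion of
\cite{LSTW} asks for integration only on the set of solutions.

Our question is the following. \emph{If a transformation may involve only a
bounded number of steps, which integrals of motion really need the error
$\delta$?} In view of \cite{LTW}, one might expect all except the momentum
integrals to need it. We prove that, for smooth problems with
unconstrained controls which satisfy two rank conditions, none does
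(Theorem~\ref{th:main}). This is a converse of Noether's theorem with
finite transformations, acting on all admissible sequences, in place of
generators. There is no conflict with \cite{LTW} because, as in
\cite{TorresDiscrete}, no group law is required. For regular problems,
$\delta$ can even be removed from any given quasi-invariance
(Theorem~\ref{th:delta}).

For an autonomous problem and integral, our transformation is periodic in
time. In Section~\ref{sec:cv} we ask, for regular first-order problems of
the calculus of variations, whether it can be made autonomous. The answer
is yes when there is no equilibrium. In dimension one, a single
equilibrium makes the answer no for every analytic integral which is not
affine in the momentum. For the total energy of linear oscillators, the
answer is yes precisely when the oscillators are not all identical.

The tools are classical. The main proof combines Moser's deformation
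argument \cite{Moser} with the idea, due to H\"ormander \cite{Hormander},
that generating families of the same Lagrangian manifold are related by
changes of the fibre variables. These changes are arranged in two staggered
layers, as in the block cellular automata of Margolus \cite{Margolus}.
Section~\ref{sec:cv} borrows the idea of markers from symbolic dynamics
\cite{Krieger} and the completion of polynomial unitary matrices from
filter theory \cite{Vaidyanathan}.

\section{Discrete-Time Optimal Control}

We denote by $(P)$ the problem
\[
\sum_k L(k,x_k,u_k)\longrightarrow\mathrm{extr},\qquad
x_{k+1}=\varphi(k,x_k,u_k),\qquad x_k\in\R^n,\ u_k\in\R^r,
\]
where $L$ and $\varphi$ are smooth ($C^\infty$) for each $k\in\Z$.
Boundary conditions play no role and are omitted. For $a<b$, a
\emph{segment} is a solution $(x_a,u_a,\dots,u_{b-1},x_b)$ of the control
system. The segments form a manifold $W_{a,b}$ with global coordinates
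$(x_a,u_a,\dots,u_{b-1})$, on which we have the cost
$J_{a,b}=\sum_{k=a}^{b-1}L(k,x_k,u_k)$.

We use the normal Hamiltonian $H=-L+\psi\cdot\varphi$. An \emph{extremal}
is a solution of the control system, together with multipliers $\psi_k$,
such that
\begin{equation}\label{eq:ham}
\psi_k=H_x(k,x_k,u_k,\psi_{k+1}),\qquad H_u(k,x_k,u_k,\psi_{k+1})=0 .
\end{equation}
Put $\Gamma_k=\{(x,u,\psi):H_u(k,x,u,\psi)=0\}$, and define
$\pi_k^\pm:\Gamma_k\to\R^{2n}$ by $\pi_k^-=(x,H_x)$ and
$\pi_k^+=(\varphi,\psi)$.

\begin{definition}
An \emph{integral of motion} is a sequence of smooth functions
$I_k(x,\psi)$ on $\R^{2n}$ such that $I_{k+1}\circ\pi_k^+=I_k\circ\pi_k^-$
for all $k$.
\end{definition}

Our two rank conditions are the following.
\begin{description}
\item[(A1)] For each $k$, zero is a regular value of
$(x,u,\psi)\mapsto H_u(k,x,u,\psi)$.
\item[(A2)] There is $m\ge1$ such that, for each $a$, the endpoint map
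$(x_a,x_{a+m}):W_{a,a+m}\to\R^{2n}$ is a submersion.
\end{description}

\begin{definition}
Problem $(P)$ is \emph{regular} if (A1) and (A2) hold and all the maps
$\pi_k^\pm$ are diffeomorphisms onto $\R^{2n}$.
\end{definition}

\begin{remark}
Condition (A1) holds, whatever $L$ is, if $\varphi_u$ has rank $r$.
Condition (A2) says that the linearized system is controllable in $m$
steps, that is, that there is no abnormal extremal of length $m$. In a
regular problem, each value of $(x_k,\psi_k)$ determines a unique extremal
on $\Z$, which depends smoothly on that value.
\end{remark}

Assume (A2) and let $b-a\ge m$. The endpoint map of $W_{a,b}$ is then a
submersion. A tangent vector is \emph{vertical} if $dx_a$ and $dx_b$ vanish
on it. By \emph{lifts} we mean $n$-tuples of smooth vector fields
$A=(A^i)$ and $B=(B^i)$ on $W_{a,b}$ which the endpoint map sends to
$\partial/\partial x_a^i$ and $\partial/\partial x_b^i$. Unless other lifts
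are specified, we take those of least Euclidean norm. Lifts define a
projection
\[
Pv=v-dx_a(v)\cdot A-dx_b(v)\cdot B
\]
onto the vertical vectors. Write $J=J_{a,b}$. The derivatives $ZJ$ along
smooth vertical fields $Z$ form an ideal $\mathcal J$ of
$C^\infty(W_{a,b})$.

\begin{lemma}\label{lem:ideal}
Assume (A1) and (A2), let $b-a\ge m$, and let $A,B$ be any lifts.
\begin{description}
\item[(i)] On an extremal segment, $\psi_a=-AJ$ and $\psi_b=BJ$.
\item[(ii)] If $I$ is an integral of motion, then
$I_a(x_a,-AJ)-I_b(x_b,BJ)\in\mathcal J$.
\item[(iii)] If $(P)$ is regular, every smooth function on $W_{a,b}$ which
vanishes on the extremal segments belongs to $\mathcal J$.
\end{description}
\end{lemma}

\begin{proof}
Given a segment and any $\psi_b\in\R^n$, define $\psi_{b-1},\dots,\psi_a$
by the first equation in \eqref{eq:ham}, and put
$e_k=H_u(k,x_k,u_k,\psi_{k+1})$. Then
\begin{equation}\label{eq:dJ}
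dJ=\psi_b\cdot dx_b-\psi_a\cdot dx_a-\sum_{k=a}^{b-1}e_k\cdot du_k ,
\end{equation}
which gives (i). For the choice $\psi_b=BJ$ we get
\[
dJ\circ P=-(\psi_a+AJ)\cdot dx_a-\sum_k e_k\cdot du_k .
\]
Evaluating on the coordinate fields, we see that for this choice the
components of $\psi_a+AJ$ and of all the $e_k$ belong to $\mathcal J$.

By Hadamard's lemma and a partition of unity, a function which vanishes on
a regular zero set is a combination of the defining functions, with smooth
coefficients. Hence (A1) gives
$I_{k+1}(\varphi,\psi)-I_k(x,H_x)=\lambda_k\cdot H_u$ with $\lambda_k$
smooth. Summing over $k$ with $\psi_b=BJ$ shows that
$I_b(x_b,BJ)-I_a(x_a,\psi_a)\in\mathcal J$. Since $\psi_a\equiv-AJ$ modulo
$\mathcal J$, (ii) follows.

For (iii), regard the $e_k$ as functions on $W_{a,b}\times\R^n$, a space of
dimension $2n+r(b-a)$. Their common zeros are the extremals. At such a
point, a vector annihilated by all the $de_k$ induces a tangent vector to
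each $\Gamma_k$, so by regularity it is determined by $(dx_a,d\psi_a)$.
These vectors thus form a space of dimension at most $2n$, and the $r(b-a)$
equations $e_k=0$ are independent. The given function is therefore a
combination of the $e_k$, and we substitute $\psi_b=BJ$.
\end{proof}

\section{Exact Invariance}

A sequence of functions $f_k$ is \emph{local, of range $R$}, if each $f_k$
is a smooth function of a segment in $W_{k-R,k+R}$ and of a parameter
$s\in\R$, defined on a neighbourhood of $\{s=0\}$. The integer $R$ must not
depend on $k$. An identity between such functions is meant to hold near
$\{s=0\}$ in $W_{a,b}\times\R$, for an interval $[a,b]$ on which all its
terms are defined. In particular, it must hold on segments which are not
extremal.

\begin{definition}\label{def:inv}
A \emph{quasi-invariance} of $(P)$ is a triple of local sequences
$(X_k,U_k,\Phi_k)$, equal to $(x_k,u_k,0)$ at $s=0$, such that
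\begin{align*}
L(k,X_k,U_k)&=L(k,x_k,u_k)+\Delta\Phi_k+\delta_k,\\
\varphi(k,X_k,U_k)&=X_{k+1}+\delta_k',
\end{align*}
where $\Delta\Phi_k=\Phi_{k+1}-\Phi_k$ and $\delta_k,\delta_k'=O(s^2)$. It
is an \emph{exact invariance} if $\delta_k=0$ and $\delta'_k=0$. Its
\emph{generator} $(\xi_k,\eta_k,\phi_k)$ is the derivative of the triple at
$s=0$. It \emph{generates} the integral $I$ if
\[
\psi_k\cdot\xi_k-\phi_k=I_k(x_k,\psi_k)
\]
for all $k$, along all extremals on $[k-R,k+R]$.
\end{definition}

By \eqref{eq:dJ}, the quantity $\psi_k\cdot\xi_k-\phi_k$ is constant along
extremals. This is the Noether theorem of \cite{TorresDiscrete}. Exact
invariances can be composed, with the same $s$, and their generators then
add.

\begin{remark}
In \cite{TorresDiscrete}, $X_k$ and $\Phi_k$ depend only on
$(k,x_k,u_k,s)$. The conservation law from step $k-1$ to step $k$ then
holds for every $u_k$, so one may put $u_k=0$, and the integral is affine
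in $\psi$. A wider window is thus needed for any other integral, with or
without $\delta$.
\end{remark}

\begin{theorem}[Exact Converse Noether Theorem]\label{th:main}
Assume (A1) and (A2). Every integral of motion $I$ of $(P)$ is generated by
an exact invariance of range $3m$, whose transformation has an inverse of
range $3m$. If $L$, $\varphi$ and $I$ do not depend on $k$, the invariance
can be taken $2m$-periodic in $k$.
\end{theorem}

\begin{remark}
On a finite horizon, one interval $|s|<\varepsilon$ serves for any compact
set of segments. In the periodic case, $\varepsilon$ depends only on a
bound for the states and controls, and not on the horizon. For $\rho$
integrals, composition gives an exact invariance with $\rho$ parameters.
\end{remark}

\begin{proof}
We shall use the method of characteristics in the following form. Let $W$
be a manifold, let $K$ be smooth on $T^*W$, and let $F^0$ be smooth on $W$.
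The equation $\partial_sF^s=K(dF^s)$ has a unique smooth solution near
$\{s=0\}$, and the local Hamiltonian flow $h^s$ of $-K$ carries the graph
of $dF^0$ to that of $dF^s$.

For $j\in\Z$, let $W_j=W_{jm,(j+1)m}$ be the $j$-th \emph{block}, with cost
$J_j$ and lifts $A_j,B_j$. Put $q_j=x_{jm}$. Deform the costs by
$F_j^0=J_j$ and
\[
\partial_sF_j^s=
\begin{cases}
I_{jm}\bigl(q_j,-A_jF_j^s\bigr), & j\text{ even},\\[2pt]
-I_{(j+1)m}\bigl(q_{j+1},B_jF_j^s\bigr), & j\text{ odd}.
\end{cases}
\]
The space $V_j=W_{(j-1)m,(j+1)m}$ consists of the pairs in
$W_{j-1}\times W_j$ with the same $q_j$. On it we put
$G_j^s=F_{j-1}^s+F_j^s$. We claim that there is a smooth $s$-dependent
vertical field $Z_j^s$ on $V_j$ such that
\begin{equation}\label{eq:moser}
\partial_sG_j^s+Z_j^sG_j^s=0 .
\end{equation}

\emph{Even $j$.} Put $\psi^-=B_{j-1}F_{j-1}^s$ and $\psi^+=-A_jF_j^s$, so
that
\[
\partial_sG_j^s=I_{jm}(q_j,\psi^+)-I_{jm}(q_j,\psi^-).
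\]
The fields $C=(B_{j-1},A_j)$ are tangent to $V_j$ and vertical, and
$CG_j^s=\psi^--\psi^+$. Thus \eqref{eq:moser} holds with
\begin{equation}\label{eq:Zeven}
Z_j^s=\Bigl(\int_0^1\partial_\psi I_{jm}
\bigl(q_j,\psi^-+\tau(\psi^+-\psi^-)\bigr)\,d\tau\Bigr)\cdot C .
\end{equation}

\emph{Odd $j$.} Put $a=(j-1)m$ and $b=(j+1)m$. The fields $A=(A_{j-1},0)$
and $B=(0,B_j)$ are lifts on $V_j$, and $\partial_sG_j^s=K(dG_j^s)$, where
\[
K(p)=I_a\bigl(x_a,-p(A)\bigr)-I_b\bigl(x_b,p(B)\bigr),\qquad p\in T^*V_j .
\]
Let $\mathcal N\subset T^*V_j$ be the annihilator of the vertical vectors.
Take local coordinates $(x_a,x_b,y)$ on $V_j$, with momenta
$(p_a,p_b,p_y)$. Then $\mathcal N=\{p_y=0\}$, and on $\mathcal N$ we have
$K=I_a(x_a,-p_a)-I_b(x_b,p_b)$. So $\partial K/\partial y=0$ on
$\mathcal N$, and the flow $h^s$ preserves $\mathcal N$.

By Lemma~\ref{lem:ideal}(ii), $K(dG_j^0)=YG_j^0$ for some vertical field
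$Y$. The function $f(p)=p(Y)$ therefore equals $K$ on the graph of
$dG_j^0$, and it vanishes on $\mathcal N$. Since $h^s$ preserves $K$ and
$\mathcal N$, the function $f^s=f\circ h^{-s}$ equals $K$ on the graph of
$dG_j^s$ and vanishes on $\mathcal N$. For any covector $p$ we have
$p-p\circ P\in\mathcal N$, whence
\[
f^s(p)=p\bigl(Pv^s(p)\bigr),\qquad
v^s(p)=\int_0^1\frac{\partial f^s}{\partial p}(p-\tau\,p\circ P)\,d\tau .
\]
Here $\partial f^s/\partial p$ is the derivative along the cotangent fibre,
which is a tangent vector to $V_j$. The path of integration is compact, so
$v^s$ is defined and smooth near $\{s=0\}$. Now \eqref{eq:moser} holds with
$Z_j^s=-Pv^s(dG_j^s)$, and the claim is proved.

Let $g_j^s$ be the local flow of $Z_j^s$, with $g_j^0$ the identity. It
fixes the two end states of a segment, and \eqref{eq:moser} gives
\begin{equation}\label{eq:conj}
G_j^s\circ g_j^s=J_{j-1}+J_j .
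\end{equation}
For $j$ of one parity, the intervals $[(j-1)m,(j+1)m]$ meet only at their
ends. We may thus apply all the $g_j^s$ with even $j$ simultaneously, and
the control system remains satisfied. Call this transformation $\alpha^s$,
and define $\beta^s$ in the same way with odd $j$. For a solution $w$ of
the control system, put
\[
w'=\alpha^s(w),\qquad (X,U)=w''=(\beta^s)^{-1}(w').
\]
For even $j$, \eqref{eq:conj} allows us to define
\[
\Phi_{jm}=F_{j-1}^s(w')-J_{j-1}(w)=J_j(w)-F_j^s(w').
\]
Applying \eqref{eq:conj} at the odd index $j+1$, we obtain
\[
(J_j+J_{j+1})(w'')=(F_j^s+F_{j+1}^s)(w')
=(J_j+J_{j+1})(w)+\Phi_{(j+2)m}-\Phi_{jm}.
\]
For $jm<k<(j+2)m$ put $\Phi_k=\Phi_{jm}+J_{jm,k}(w'')-J_{jm,k}(w)$. Then
$(X,U,\Phi)$ is an exact invariance. On $[jm,(j+2)m]$ it depends only on
the restriction of $w$ to $[(j-1)m,(j+3)m]$, so it has range $3m$. The
same holds for the inverse $(\alpha^s)^{-1}\beta^s$. If the data do not
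depend on $k$, all the choices made depend only on the parity of $j$.

Finally, consider an extremal and $k=jm$ with $j$ even. At $s=0$,
Lemma~\ref{lem:ideal}(i) gives $\psi^\pm=\psi_k$. Since $\beta^s$ fixes
$q_j$, formula \eqref{eq:Zeven} gives $\xi_k=\partial_\psi I_k(x_k,\psi_k)$.
The first expression for $\Phi_{jm}$ gives
$\phi_k=-I_k(x_k,\psi_k)+\psi_k\cdot\xi_k$. So
$\psi_k\cdot\xi_k-\phi_k=I_k(x_k,\psi_k)$ for these $k$, and hence for all
$k$, both sides being conserved.
\end{proof}

\begin{theorem}[Removal of the Error Term]\label{th:delta}
If $(P)$ is regular, then for every quasi-invariance there is an exact
invariance with the same generator.
\end{theorem}

\begin{proof}
By regularity, the conserved quantity of the quasi-invariance is a smooth
function of $(x_k,\psi_k)$, and so it is an integral of motion.
Theorem~\ref{th:main} provides an exact invariance which generates the same
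integral. As generators add under composition, it suffices to treat the
difference of the two generators. We may thus assume that
$\psi_k\cdot\xi_k-\phi_k=0$ along extremals.

We keep the notation of the previous proof. The variation
$\zeta=(\xi,\eta)$ is tangent to each block, and
$\zeta J_j=\phi_{(j+1)m}-\phi_{jm}$. Let $\zeta_j$ be the variation equal
to $\xi_{jm}\cdot B_{j-1}$ on block $j-1$, to $\zeta-\xi_{(j+1)m}\cdot B_j$
on block $j$, and to zero elsewhere. These prescriptions agree at the ends
of the blocks, and $\sum_j\zeta_j=\zeta$. If $J$ is the cost over a long
enough interval, then
\[
\zeta_jJ=c_j-c_{j+1},\qquad c_j=\xi_{jm}\cdot B_{j-1}J_{j-1}-\phi_{jm}.
\]
For some $R\ge m$ independent of $j$, the function $c_j$ is defined on
$W_{jm-R,jm+R}$. It vanishes on extremals by Lemma~\ref{lem:ideal}(i). By
Lemma~\ref{lem:ideal}(iii), $c_j=\theta_jJ$ for a vertical field $\theta_j$
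on that space, which we extend by zero. Put
\[
\hat\zeta_j=\zeta_j-\theta_j+\theta_{j+1}.
\]
This is a vertical field on $W_{jm-R',jm+R'}$, with $R'$ independent of
$j$. Moreover $\hat\zeta_jJ=0$ and $\sum_j\hat\zeta_j=\zeta$.

Choose $\ell$ with $\ell m>2R'$. For $j$ in one residue class modulo
$\ell$, the intervals $[jm-R',jm+R']$ are disjoint. The flow of each
$\hat\zeta_j$ preserves the end states and the cost of its interval, so
these flows together form an exact invariance. Its gauge term at time $k$
is the change of cost accumulated up to $k$ in the interval containing $k$,
and is zero outside the intervals. The composition of these $\ell$
invariances has a generator $(\xi,\eta,\tilde\phi)$ with
$\Delta\tilde\phi=\Delta\phi$. Adding $s(\phi-\tilde\phi)$ to its gauge
term completes the proof.
\end{proof}

\section{An Example}

Take $n=r=1$, $\varphi=u$, and the cost $\sum_kL^\theta(x_k,x_{k+1})$ with
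\[
L^\theta(x,y)=\frac{(x^2+y^2)\cos\theta-2xy}{2\sin\theta},
\qquad 0<\theta<\frac{\pi}{2}.
\]
The extremals are $x_k=a\cos(k\theta+\tau)$, and the energy
$I=\frac12(x^2+\psi^2)$ is an integral. Here $m=1$, and the deformed costs
in the proof of Theorem~\ref{th:main} are $L^{\theta\pm s}$. For
$|s|<\theta$ put
\[
Y_s(x,z)=\frac{x\sin(\theta-s)+z\sin(\theta+s)}{\sin2\theta},\qquad
\kappa_s=\frac{\sqrt{\sin(\theta+s)\sin(\theta-s)}}{\sin\theta}.
\]
Completing the square gives
\[
L^{\theta+s}(x,y)+L^{\theta-s}(y,z)
=L^{2\theta}(x,z)+\cot\theta\,\Bigl(\frac{y-Y_s(x,z)}{\kappa_s}\Bigr)^2 .
\]
Consequently the transformation
\begin{align*}
X_k&=Y_s(x_{k-1},x_{k+1})+\kappa_s\bigl(x_k-Y_0(x_{k-1},x_{k+1})\bigr),
&&k\text{ even},\\
X_k&=Y_0(X_{k-1},X_{k+1})
+\kappa_s^{-1}\bigl(x_k-Y_{-s}(X_{k-1},X_{k+1})\bigr),&&k\text{ odd},
\end{align*}
preserves the cost of every sequence, up to a difference gauge term. It
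sends the extremal $a\cos(k\theta+\tau)$ to $a\cos(k\theta+\tau+s)$. A
continuous translation of time is thus realized on a fixed mesh by an exact
invariance involving five points. The distinction between even and odd $k$
cannot be dispensed with: by Theorem~\ref{th:scalar} below, no exact
invariance independent of $k$ generates this energy.

\section{Discrete Calculus of Variations}\label{sec:cv}

A problem with Lagrangian $L(k,x_k,\dots,x_{k+m})$ takes the form $(P)$
with state $(x_k,\dots,x_{k+m-1})$ and control $x_{k+m}$. Then $\varphi_u$
is injective, and the endpoint map over $m$ steps is a linear isomorphism.
Conditions (A1) and (A2) therefore hold with no assumption on $L$.

\begin{corollary}\label{cor:cv}
For any smooth discrete Lagrangian of order $m$, degenerate or not, every
integral of motion of the associated problem $(P)$ is generated by an exact
invariance. If the Lagrangian and the integral do not depend on $k$, the
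invariance can be taken $2m$-periodic.
\end{corollary}

\subsection{The Fundamental Problem}

From now on $\varphi=u$, the Lagrangian $L(x,y)$ does not depend on $k$,
and the problem is regular. Regularity means here that
$(x,y)\mapsto(x,-L_x)$ and $(x,y)\mapsto(y,L_y)$ are diffeomorphisms of
$\R^{2n}$. In particular, $L_{xy}$ is invertible. For any sequence put
\[
\psi_k^-=L_y(x_{k-1},x_k),\qquad\psi_k^+=-L_x(x_k,x_{k+1}),\qquad
E_k=\psi_k^--\psi_k^+ .
\]
The extremals are the solutions of $E_k=0$. They define a diffeomorphism
$T:(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ of $\R^{2n}$. An \emph{equilibrium}
is a constant extremal, that is, a fixed point of $T$. An integral or an
invariance is \emph{autonomous} if it is given by the same functions for
all $k$. An autonomous integral is thus a smooth function $I$ with
\begin{equation}\label{eq:int}
I\bigl(x,-L_x(x,y)\bigr)=I\bigl(y,L_y(x,y)\bigr).
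\end{equation}
By Corollary~\ref{cor:cv}, it is generated by an exact invariance of period
two. We now ask for period one.

\begin{theorem}\label{th:noeq}
If the regular autonomous fundamental problem has no equilibrium, then
every autonomous integral is generated by an autonomous exact invariance.
\end{theorem}

\begin{remark}
The proof replaces the parity of $k$ by colours read from the sequence
itself. It uses the following theorem \cite{AFV,vanMill}: if $T$ is a
homeomorphism of $\R^d$ without fixed points, then $\R^d$ has a finite
cover by open sets $O_i$ with $T(O_i)\cap O_i=\emptyset$.
\end{remark}

\begin{proof}
\emph{Colours.} Let $\mu^1,\dots,\mu^N$ be a smooth partition of unity on
$\R^{2n}$ subordinate to such a cover, and let $S_i$ be the support of
$\mu^i$. The closed sets $S_i$ and $T^{-1}S_i$ are disjoint. Choose a
smooth $\gamma^i$ equal to $0$ on $S_i$ and to $1$ near $T^{-1}S_i$, and
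put
\[
\chi_k^i=\gamma^i(x_{k-1},x_k)\,\mu^i(x_k,x_{k+1}),\qquad
\rho_k=\sum_i\chi_k^i .
\]
Then $\chi_k^i\chi_{k+1}^i=0$ for every sequence, and $\rho_k=1$ on a
neighbourhood of $\{E_k=0\}$. Throughout the construction, $\chi_k^i$ and
$\rho_k$ are evaluated on the \emph{original} sequence.

\emph{Two moves.} Let $L^t$ solve $\partial_tL^t=-I(y,L_y^t)$ with $L^0=L$.
The characteristics conserve $x$, $L^t_x$ and $I(y,L^t_y)$. Hence
\eqref{eq:int} holds for $L^t$, and also $\partial_tL^t=-I(x,-L_x^t)$.
Give each edge $(k,k+1)$ a small label $a_k$ and the cost
$L^{a_k}(x_k,x_{k+1})$.

A move of type~I and size $t$ at the site $k$ replaces the labels
$a_{k-1},a_k$ by $a_{k-1}+t,\ a_k-t$. It replaces $x_k$ by $y(t)$, where
$y(0)=x_k$ and
\begin{gather*}
\dot y=\int_0^1I_\psi\bigl(y,p^-+\tau(p^+-p^-)\bigr)\,d\tau,\\
p^-=L_y^{a_{k-1}+t}(x_{k-1},y),\qquad p^+=-L_x^{a_k-t}(y,x_{k+1}).
\end{gather*}
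The sum of the costs of the two edges at $k$ is unchanged, since its
derivative is $-I(y,p^-)+I(y,p^+)+(p^--p^+)\cdot\dot y=0$.

A move of type~II and size $t$ is defined when all labels are zero and
$E_k\ne0$. It moves $x_k$ for time $t$ along the field $E_k/|E_k|^2$, and
so increases the sum of the two costs by $t$. A move of size zero is always
taken to be the identity.

A \emph{round} consists of simultaneous moves of one type, with sizes $t_k$
such that $t_kt_{k+1}=0$. Each edge is then affected by at most one move.
Let $\Psi_k$ be the change which the move at $k$, taken alone, makes in the
cost of the edge $(k-1,k)$. The round changes the cost of the edge
$(k,k+1)$ by $\Delta\Psi_k$ for type~I, and by $t_k+\Delta\Psi_k$ for
type~II.

\emph{First stage.} Start with zero labels and perform $N$ rounds of
type~I, with $t_k=s\chi_k^i$ for $i=1,\dots,N$. We obtain a sequence $x'$
and a local $\Phi'$ such that
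\[
L^{a_k}(x'_k,x'_{k+1})=L(x_k,x_{k+1})+\Delta\Phi'_k,\qquad
a_k=s(\rho_{k+1}-\rho_k).
\]
By Hadamard's lemma, the left side is $L(x'_k,x'_{k+1})+a_kg_k$ with $g_k$
local and autonomous. Moreover
$a_kg_k=\varepsilon_k^++\varepsilon_{k+1}^-$, where
\[
\varepsilon_k^+=sg_k\,\rho_{k+1}(1-\rho_k),\qquad
\varepsilon_k^-=-sg_{k-1}\,\rho_{k-1}(1-\rho_k).
\]

\emph{Second stage.} Reset the labels to zero. Starting from $x'$, perform
$2N$ rounds of type~II, with the sizes
\[
t_k=sg_k\,\chi_{k+1}^i(1-\rho_k)\quad\text{and}\quad
t_k=-sg_{k-1}\,\chi_{k-1}^i(1-\rho_k),\qquad i=1,\dots,N .
\]
These moves are defined and smooth near $\{s=0\}$. Indeed, near an original
sequence with $E_k=0$, the size $t_k$ vanishes identically. Near one with
$E_k\ne0$, the current value of $E_k$ is nonzero for small $s$. The sizes
at $k$ add up to $\varepsilon_k^++\varepsilon_k^-$. The resulting sequence
$X$ thus satisfies, with a local $\Phi''$,
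\begin{align*}
L(X_k,X_{k+1})&=L(x'_k,x'_{k+1})+\varepsilon_k^++\varepsilon_k^-
+\Delta\Phi''_k\\
&=L(x_k,x_{k+1})+\Delta\bigl(\Phi'_k+\Phi''_k-\varepsilon_k^-\bigr).
\end{align*}
This is an autonomous exact invariance.

On an extremal, $\rho_k=1$ for all $k$, so the second stage is trivial and
$\varepsilon^-=0$. At $s=0$, the $i$-th round of the first stage
contributes $\chi_k^iI_\psi$ to $\xi_k$ and
$\chi_k^i(\psi_k\cdot I_\psi-I)$ to $\phi_k$. Hence the invariance
generates $I$.
\end{proof}

For the necessary conditions we need the familiar relation between a
generator and its integral.

\begin{lemma}\label{lem:gen}
If an exact invariance generates the autonomous integral $I$, then
$\xi_k=I_\psi(x_k,\psi_k)$ along extremals.
\end{lemma}

\begin{proof}
Take $k=0$. Join the extremal on $k\le0$ with $(x_0,\psi_0^-)=(x,\psi)$ to
the extremal on $k\ge0$ with $(x_0,\psi_0^+)=(x,\psi')$. On the joined
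sequence, sum the identity
$\psi_{k+1}^-\cdot\xi_{k+1}-\psi_k^+\cdot\xi_k=\Delta\phi_k$ over a long
interval. The result is $I(x,\psi')-I(x,\psi)=(\psi'-\psi)\cdot\xi_0$. Now
let $\psi'\to\psi$.
\end{proof}

\begin{theorem}\label{th:scalar}
Let $n=1$, and let $I$ be a real-analytic autonomous integral of the
regular autonomous fundamental problem. Then $I$ is generated by an
autonomous exact invariance if and only if $I$ is affine in $\psi$ or the
problem has no equilibrium.
\end{theorem}

\begin{proof}
If $I=\psi\,\xi(x)-\phi(x)$, then \eqref{eq:int} reads
$L_x\xi(x)+L_y\xi(y)=\phi(y)-\phi(x)$. The local flow $g^s$ of $\xi$ gives
the exact invariance $X_k=g^s(x_k)$,
$\Phi_k=\int_0^s\phi(g^t(x_k))\,dt$. With Theorem~\ref{th:noeq}, this
proves sufficiency.

Conversely, let $(X,\Phi)$ be an autonomous exact invariance which
generates $I$. Fix a small $s$ and pass to formal Taylor series at a
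constant sequence $x_k=c$. The series of $X_0$ involves $x_0$. Let
$-a\le0\le b$ be the least and greatest indices of the variables which it
involves, and suppose that $a+b>0$. Sum the invariance identity over a long
interval, and apply $\partial^2/\partial x_{-a}\partial x_{b+1}$. The gauge
terms and the terms $L(x_k,x_{k+1})$ contribute nothing. Among the terms
$L(X_k,X_{k+1})$, only the one with $k=0$ can involve both variables. Hence
\[
L_{xy}(X_0,X_1)\,\frac{\partial X_0}{\partial x_{-a}}\,
\frac{\partial X_1}{\partial x_{b+1}}=0 .
\]
All three factors are nonzero formal power series, a contradiction. So the
series of $X_0$ involves only $x_0$, for all small $s$, and the same is
true of $\xi_0$.

Now let $c$ be an equilibrium. By Lemma~\ref{lem:gen}, $I_\psi(x,\psi)$ is
the value of $\xi_0$ on the extremal with $(x_0,\psi_0)=(x,\psi)$. At the
point $(c,L_y(c,c))$ this extremal is the constant one, so the Taylor
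series of $I_\psi$ there does not involve $\psi$. By analyticity,
$I_{\psi\psi}\equiv0$.
\end{proof}

\begin{remark}
For $L=\frac12(y-x)^2-\frac g2(x+y)$, the energy $\frac12\psi^2+gx$ is
generated by an autonomous exact invariance if and only if $g\ne0$. Such an
invariance cannot be analytic. If it were, the argument above would give
$\xi_0=\xi(x_0)$ everywhere, and $I$ would be affine in $\psi$. So smooth
cannot be replaced by analytic in Theorem~\ref{th:noeq}.
\end{remark}

\subsection{Linear Oscillators}

For $n\ge2$, an equilibrium need not be an obstruction. Consider
\begin{equation}\label{eq:osc}
L(x,y)=\sum_{i=1}^n\Bigl(\frac{c_i}{4}\bigl((x^i)^2+(y^i)^2\bigr)
-x^iy^i\Bigr),\qquad c_i\in\R .
\end{equation}
For $c_i=2-h^2\omega_i^2$, this gives the St\"ormer--Verlet scheme with
step $h$ for oscillators of frequencies $\omega_i$. The problem is regular,
and $0$ is an equilibrium.

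\begin{theorem}\label{th:osc}
Let $I$ be an autonomous integral of \eqref{eq:osc} which is a quadratic
form in $(x,\psi)$. Then $I$ is generated by an autonomous exact invariance
if and only if the $c_i$ are not all equal or $\tr I_{\psi\psi}=0$. When it
exists, the transformation can be taken linear. In particular, the total
energy
\[
\frac12\sum_i\Bigl((\psi^i)^2+\bigl(1-\tfrac14c_i^2\bigr)(x^i)^2\Bigr)
\]
is so generated if and only if the $c_i$ are not all equal.
\end{theorem}

\begin{proof}
Autonomous linear local maps are matrices over $\R[z,z^{-1}]$, where
$(zx)_k=x_{k+1}$. A bar denotes the substitution $z\mapsto z^{-1}$, and a
star denotes this substitution followed by transposition. Put
$d_i=c_i-z-z^{-1}$ and $D=\diag(d_i)$. The cost of a finitely supported
sequence is $\frac12\langle x,Dx\rangle$.

Let $Q(s)$ be a smooth family of matrices of bounded degree, with $Q(0)=1$
and $Q^*DQ=D$. Then $X=Q(s)x$ is an autonomous exact invariance. Indeed,
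the quadratic form $L(X_k,X_{k+1})-L(x_k,x_{k+1})$ has sum zero on finitely
supported sequences. The coefficients of the translates of any monomial
thus add up to zero, and the form is a difference $\Delta\Phi_k$. The
derivatives $\dot Q(0)$ of such families form a real vector space
$\mathfrak t$. We claim that
\begin{equation}\label{eq:t}
\mathfrak t=\{M:\ M^*D+DM=0,\ \tr M=0\}.
\end{equation}

From $Q^*DQ=D$ we get $\det Q\,\overline{\det Q}=1$, so $\det Q=\pm z^l$.
By continuity $\det Q=1$, which gives one inclusion.

For the other, fix $i\ne j$. Put $(p,q)=(d_i,d_j)$ if $c_i\ne c_j$, and
$(p,q)=(1,1)$ otherwise. In the first case $d_i$ and $d_j$ are coprime. It
follows that the right side of \eqref{eq:t} is spanned by the matrices
whose only nonzero block, in the rows and columns $i,j$, is
\begin{equation}\label{eq:span}
\begin{pmatrix}\sigma&-qz^{-l}\\ pz^l&-\sigma\end{pmatrix},
\qquad\bar\sigma=-\sigma,\quad l\in\Z .
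\end{equation}
We look for $Q$ equal to the identity outside the block
\[
\begin{pmatrix}\alpha&-q\bar\beta\\ p\beta&\bar\alpha\end{pmatrix},
\qquad\alpha=1+s\sigma+s^2\gamma,\quad\beta=sz^l\mu,\quad\bar\gamma=\gamma .
\]
Since $d_jp=d_iq$, the condition $Q^*DQ=D$ reduces to
$\alpha\bar\alpha+pq\beta\bar\beta=1$, which follows from
\begin{equation}\label{eq:ift}
2\gamma+s^2\gamma^2-\sigma^2+pq\,\mu\bar\mu=0 .
\end{equation}
Let $\mathcal P_N$ be the space of real polynomials of degree at most $N$
in $z+z^{-1}$. Choose $N\ge2$ with $\sigma^2\in\mathcal P_N$, and let
$\nu\in\{0,2\}$ be the degree of $pq$. Take $\gamma\in\mathcal P_N$, and
$\mu\in\R[z]$ of degree at most $2N-\nu$. Then \eqref{eq:ift} is an
equation in $\mathcal P_{2N}$. At $s=0$ it has the solution $\mu=1$,
$\gamma=\frac12(\sigma^2-pq)$. Its linearization there is
\[
(\dot\gamma,\dot\mu)\longmapsto
2\dot\gamma+pq\,\bigl(\dot\mu+\overline{\dot\mu}\bigr),
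\]
which is onto $\mathcal P_{2N}$, by division with remainder by $pq$. The
implicit function theorem gives a smooth family $Q(s)$ with derivative
\eqref{eq:span}. This proves \eqref{eq:t}.

Now let $I$ be as in the statement. Since
$\psi_k^-+\psi_k^+=x_{k+1}-x_{k-1}$, we have
\[
I_\psi\bigl(x_k,\tfrac12(\psi_k^-+\psi_k^+)\bigr)=(Mx)_k,\qquad
M=I_{\psi x}+\tfrac12(z-z^{-1})I_{\psi\psi}.
\]
As $I$ is quadratic, $(Mx)_k\cdot(Dx)_k=I(x_k,\psi_k^-)-I(x_k,\psi_k^+)$.
By \eqref{eq:int}, this has sum zero on finitely supported sequences. So
$M^*D+DM=0$. The diagonal entries of $M$ then change sign under the bar,
and
\[
\tr M=\tfrac12(z-z^{-1})\tr I_{\psi\psi}.
\]

If $\tr I_{\psi\psi}=0$, then $M\in\mathfrak t$. If, say, $c_1\ne c_2$, then
\[
M+\lambda(z-z^{-1})\diag(d_1,-d_2,0,\dots,0)\in\mathfrak t
\quad\text{for}\quad\lambda=\frac{\tr I_{\psi\psi}}{2(c_2-c_1)},
\]
and the added term vanishes on extremals. In both cases we obtain a linear
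autonomous exact invariance with $\xi_k=I_\psi$ along extremals. By
Lemma~\ref{lem:gen}, its integral differs from $I$ by a function of $x$
alone. By \eqref{eq:int} this function is constant, and we absorb it in the
gauge term.

Conversely, suppose that all the $d_i$ equal $d$, and that an autonomous
exact invariance $X$, not necessarily linear, generates $I$. At the zero
sequence, the value of $X$ is a constant sequence $w^s$, and its
linearization is a matrix $Q(s)$. Expand the summed invariance identity in
a finitely supported variation of the zero sequence. At first order,
$Q^*Dw^s=0$. For small $s$, the map $Q^*$ is invertible on constant
sequences, so $Dw^s=0$. The second order then gives $Q^*DQ=D$, and hence
$\tr\dot Q(0)=0$ by \eqref{eq:t}.

The matrix $\dot Q(0)$ is the linearization of $\xi$ at zero. By
Lemma~\ref{lem:gen} it agrees with $M$ on all extremals, so the entries of
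$M-\dot Q(0)$ are divisible by $d$. Therefore $d$ divides
$(z-z^{-1})\tr I_{\psi\psi}$. Since $z^2-c_1z+1$ does not divide $z^2-1$,
we conclude that $\tr I_{\psi\psi}=0$.
\end{proof}

\begin{remark}
For general nonlinear problems with $n\ge2$ which have equilibria, we do
not know which integrals are generated by autonomous exact invariances.
\end{remark}

\end{document}
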